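# Equal-Split Power Allocation over Many Identical Gilbert-Elliott Channels: When Should the Number of Active Channels Oscillate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter splits power $P$ equally over at most $K$ of $N$ independent, identical, positively correlated Gilbert-Elliott channels. A good channel carries the Shannon rate, and only channels in use are observed. We ask whether a constant number of active channels maximizes long-run average throughput. In the limit $K\to\infty$, $N/K\to\infty$ with $\rho=P/K$ fixed, we show that two strategies suffice: bet on the channels that were just seen good, or keep them and fill up to $K$ channels. A constant number of channels is optimal in this limit if and only if $\rho$ is at least an explicit critical value. In an explicit interval below that value, a mechanical (Sturmian) interleaving of the two strategies is optimal, and for uncountably many $\rho$ no periodic interleaving is. For $P\ge1$, any $N\ge K$ and $K/P\to\infty$, the throughput per unit power approaches the full-feedback limit. We determine the gap, which has order $1/\ln(K/P)$, with its constant.

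## I. Introduction

A transmitter that learns about a channel only by using it has to search and transmit with the same power. Spreading the power finds good channels, and concentrating it exploits them. Tang, Mansourifard and Krishnamachari [1] posed this problem for two Gilbert-Elliott channels, with a balanced strategy and a betting strategy. Their model differs from the usual sensing model because the number of channels in use, which we call the *width*, is itself a decision. With many channels, the random fluctuations average out, and one might expect the width to settle at the best compromise between searching and exploiting. We ask whether it should.

Jiang et al. [2] added an idle action and a penalty to the model of [1]. Li et al. [3] formulated it for $N$ channels and described the decision regions for $N=3$. Much more is known when the width is fixed. The myopic policy is then optimal [4]–[6], and the fraction of used channels that are good saturates at a level $\theta$ as $N$ grows [4], [7]. Large-system analyses in the style of Weber and Weiss [8] also fix the active fraction. Agarwal et al. [9] found an on-off rule for pilot power in a different model, where training and data powers are separate. Mechanical words are known to be optimal in queueing [10], in ergodic optimization [11] and, closest to our setting, in Dance and Silander's work on when to observe a Gaussian time series [12]. Our Lemma 7 follows the index method of [12] and Niño-Mora [13], with a self-contained proof for our dynamics.

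We consider Shannon rates, positive correlation and long-run average throughput. Our first three contributions concern the limit $K\to\infty$, $N/K\to\infty$ with $P/K$ fixed.

1. Betting and balanced slots alone attain the optimum (Theorem 1). The main tool is convexity of the value function in the per-channel rate.
2. Constant width is optimal exactly when the signal-to-noise ratio (SNR) is at least an explicit critical value (Theorem 2).
3. In an explicit SNR interval below that value, a mechanical schedule is optimal (Theorem 3). Below this interval we do not determine the optimal order of the two strategies.
4. For $P\ge1$, $K/P\to\infty$ and any $N\ge K$, varying the width breaks the saturation level, and we find the sharp rate of approach to the full-feedback limit (Theorem 4).

## II. Problem Formulation

### A. Channel model and assumptions

The $N$ channels are independent, stationary two-state Markov chains. A channel is good with probability $\lambda_1$ after a good slot and $\lambda_0$ after a bad slot, where $0<\lambda_0<\lambda_1<1$. Put

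$$\lambda=\lambda_1,\quad \varepsilon=1-\lambda,\quad \omega=\frac{\lambda_0}{\lambda_0+\varepsilon},\quad \delta=\lambda-\omega,\quad \theta=\frac{\omega}{1-\delta}.$$

Here $\omega$ is the stationary probability of the good state. We have $\omega<\theta<\lambda$, $1-\delta=\omega+\varepsilon$ and $(1-\delta)(1-\theta)=\varepsilon$.

In each slot the transmitter selects $k\le K$ channels, where $K\le N$. Each selected good channel delivers $\ln(1+P/k)$ nats, and the states of the selected channels are then revealed. Thus $\rho=P/K$ is the smallest SNR at which a channel may be operated. Taking $K=N$ gives the action set of [3].

Let $\Theta$ be the supremum, over all policies, of the upper limit of the expected average reward. Let $\Theta_{\rm fix}$ be the same supremum over policies with constant $k$. We measure numbers of channels in units of $K$ and write

$$R(u)=\ln(1+\rho/u),\qquad F(u)=uR(u)=\int_0^\rho\frac{u\,dt}{u+t},\qquad r=R(1).$$

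The function $F$ is increasing and strictly concave, with $F(0)=0$. The *large-system limit* is $K\to\infty$, $N/K\to\infty$ with $\rho$ fixed.

### B. Power allocation strategies

The two kinds of strategy in [1] have the following analogues.

*Betting:* use exactly the channels that were used and good in the previous slot.

*Balanced:* use those channels and add fresh ones until the width is $K$.

Suppose there are $Km$ such channels and $K$ is large. The next value of $m$ and the reward divided by $K$ are

$$\begin{array}{lll}\text{betting:}&\varphi_0(m)=\lambda m,&\text{reward }\lambda F(m),\\ \text{balanced:}&\varphi_1(m)=\omega+\delta m,&\text{reward }r\varphi_1(m).\end{array}\tag{1}$$

Both maps preserve $[0,\theta]$, and $\varphi_1$ fixes $\theta$. A *schedule* is an infinite sequence of these two strategies. Since both maps contract, long-run averages along a schedule do not depend on the initial state. Let $g(\rho)$ be the supremum, over schedules, of the upper limit of the average reward in (1).

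To implement a schedule, take its first $T$ slots as a block, started from $m=0$. Call a channel fresh if it has not yet been used in the current block. This requires only $N\ge TK$. Repeat the block, ignoring observations from earlier blocks. By stationarity every block has the same law, and by the law of large numbers it follows (1) as $K\to\infty$. Hence, in the large-system limit,

$$\liminf\Theta/K\ge g(\rho).\tag{2}$$

### C. POMDP formulation

A general policy acts on $N$ beliefs. For upper bounds we reduce these to one number. Call a channel a *winner* in slot $t$ if it was used in an earlier slot and was good from that slot through slot $t-1$. Let $\mathcal F_t$ be the history before slot $t$ of an observer who sees, in every slot, both the selected channels and the winners.

In slot $t$, let $Km_t$ be the number of winners and $Ka_t$ the number of selected winners. Let $Kb_t$ be the number of other selected channels, and $Kq_t$ the sum of their beliefs given $\mathcal F_t$.

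**Lemma 1.** *Under any policy, $a_t\le m_t$, $a_t+b_t\le1$ and $q_t\le\omega b_t$. Given $\mathcal F_t$ and the selection, the expected reward is $KR(a_t+b_t)(\lambda a_t+q_t)$, and $m_{t+1}$ has mean $\lambda m_t+q_t$ and variance at most $(\lambda m_t+q_t)/K$. Also $Em_t\le\omega/\varepsilon$.*

*Proof.* The observed set is chosen from the observer's own past, so the channels remain conditionally independent. A winner has belief $\lambda$. Any other channel was never seen or was last seen bad, so its belief is at most $\omega$. The next winners are the good channels among those observed. The last claim follows by induction from $m_0=0$. ∎

The next bound is known [4], [7]. We include its short proof.

**Lemma 2.** *$\Theta_{\rm fix}\le K\theta r\le\theta P$, and $\Theta_{\rm fix}/K\to\theta r$ in the large-system limit.*

*Proof.* Let $a_t+b_t=u$, and use bars for expected time averages. Up to vanishing terms, $\varepsilon\bar a\le\varepsilon\bar m=\bar q\le\omega(u-\bar a)$, so $\bar a\le\theta u$. Then $\lambda\bar a+\bar q\le\omega u+\delta\bar a\le\theta u$, and the throughput is at most $K\theta F(u)\le K\theta r$. The all-balanced schedule has constant width and attains $\theta r$. ∎

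## III. Structure of the Optimal Policy

We must exclude two alternatives to (1). A policy could use an intermediate width. It could also leave winners out of a full-width slot in order to test more fresh channels.

To describe the second alternative, put $p=\delta r/\omega$ and $h=\varepsilon p$. A full-width slot with a fraction $b$ of fresh channels moves the state to $y=\lambda m+\omega b\ge\varphi_1(m)$. It earns

$$r(\lambda-\delta b)=\lambda r-p(y-\lambda m).$$

We call a move to any $y\ge\varphi_1(m)$ with this reward a *jump*, and we call $y-\varphi_1(m)$ its *overshoot*. A jump without overshoot is a balanced slot.

### A. Properties of the value function

Let $\mathcal C$ be the cone of continuous nondecreasing functions on $[0,\infty)$ that are convex as functions of $R(m)$.

**Lemma 3.** *The cone $\mathcal C$ contains $m$ and $F(m)$. It is preserved by the substitutions $m\mapsto\alpha+\Pi m$ with $\alpha\ge0$ and $0<\Pi\le1$. If $pm-H(m)\in\mathcal C$ and $H$ has a local minimum at $y>0$, then*

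$$H(z)\le H(y)+p(z-y)^2/z\qquad(z>0).\tag{3}$$

*Proof.* With $x=R(m)$, we have $m=\rho/(e^x-1)$ and $F=\rho x/(e^x-1)$. Both are convex in $x$. Next,

$$\frac{dR(\alpha+\Pi m)}{dR(m)}=\Pi\cdot\frac{m}{\alpha+\Pi m}\cdot\frac{m+\rho}{\alpha+\Pi m+\rho}$$

is nondecreasing in $m$. So $R(\alpha+\Pi m)$ is concave in $R(m)$, and a nonincreasing convex function of it is convex in $R(m)$.

Since $R$ is concave in $1/m$, the function $V=pm-H$ is convex in $1/m$. The local minimum then forces $V'(y)=p$. The tangent inequality in $1/m$ reads $V(z)\ge V(y)+py(z-y)/z$, which is (3). ∎

This convexity removes the intermediate widths.

**Lemma 4.** *Let $V\in\mathcal C$ have a concave modulus of continuity $\varpi$. Suppose that*

$$\hat g+V(m)\ge\lambda F(m)+V(\lambda m)\qquad(0\le m\le1),$$

$$\hat g+V(m)\ge\lambda r-p(y-\lambda m)+V(y)\qquad(m\ge0,\ y\ge\varphi_1(m)).$$

*Then $\Theta/K\le\hat g+\varpi\big(\sqrt{\omega/(\varepsilon K)}\big)$ for every $N$.*

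*Proof.* We claim that, under the constraints of Lemma 1,

$$R(a+b)(\lambda a+q)+V(\lambda m+q)\le\hat g+V(m).\tag{4}$$

We may take $q=\omega b$. With $u=a+b$, the reward $F(u)(\lambda-\delta b/u)$ increases with $a$. We may therefore assume $u=1$ or $a=m$.

The case $u=1$ is a jump. If $a=m$, the left side of (4) is

$$\omega F(u)+\delta mR(u)+V(\delta m+\omega u),\qquad m\le u\le1.$$

For $m=0$ this increases with $u$. For $m>0$ it is convex in $R(u)$ by Lemma 3. Its maximum is thus at $u=m$, which is a bet, or at $u=1$. This proves (4).

By Lemma 1 and Jensen's inequality, replacing $V(\lambda m_t+q_t)$ by $V(m_{t+1})$ changes its expectation by at most $\varpi(\sqrt{\omega/(\varepsilon K)})$. Sum (4) over $t$ and use $V(m_T)\ge V(0)$. ∎

To construct $V$, allow bets and jumps at every $m\ge0$. Put $\sigma(m)=\lambda(r-F(m))$. The reward of a move from $m$ to $m'$ equals

$$\lambda r-\big[hm+\sigma(m)\mathbf 1_{\rm bet}\big]-p(m'-m).$$

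The last term telescopes, so we minimize the bracketed loss.

**Lemma 5.** *Suppose $F'(1)\le h$. There are $\gamma\in[0,h\theta]$ and a function $J$, strictly increasing for large arguments, such that*

$$\gamma+J(m)=hm+\min\Big\{\sigma(m)+J(\lambda m),\ \min_{y\ge\varphi_1(m)}J(y)\Big\}.\tag{5}$$

*Moreover, $V=pm-J$ and $\hat g=\lambda r-\gamma$ satisfy the hypotheses of Lemma 4.*

*Proof.* The assumption makes the loss nonnegative. Discount it by $\beta<1$, and fix a sequence of moves and overshoots with finite loss $L(m)$. Its states have the form $m_t=\alpha_t+\Pi_tm$, where $\alpha_t\ge0$ and $0<\Pi_t\le\lambda^t$. Up to a constant,

$$pm-L(m)=\Big(p-h\sum_t\beta^t\Pi_t\Big)m+\lambda\sum_{\rm bets}\beta^t\big(F(m_t)-F(\alpha_t)\big).$$

The coefficient of $m$ lies in $[0,p]$, so this function belongs to $\mathcal C$. It has the concave modulus $\varpi(d)=pd+\Phi(d)$, where $\Phi(d)=\sum_{t\ge0}F(\lambda^td)$. Also $L'(m)\ge h-\Phi(m)/m$, which exceeds $h/2$ beyond a point independent of $\beta$ and of the sequence.

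The optimal discounted loss $J_\beta=\inf L$ inherits these properties, and it satisfies the discounted form of (5). The all-balanced schedule gives $(1-\beta)J_\beta(0)\le h\theta$. By the Arzelà–Ascoli theorem, we can let $\beta\to1$ along a sequence on which $J_\beta-J_\beta(0)\to J$ locally uniformly and $(1-\beta)J_\beta(0)\to\gamma$. This gives (5). Rewriting (5) in terms of $V$ gives the inequalities of Lemma 4. ∎

### B. Properties of the optimal decisions

Call a trajectory *optimal* if each of its moves attains the minimum in (5). The next lemma shows that winners are never left out in the long run.

**Lemma 6.** *If $F'(1)\le h$, an optimal trajectory indexed by all of $\mathbb Z$ has no overshoot.*

*Proof.* Suppose it jumps from $x$ to $y>\varphi_1(x)$. Then $J$ has a local minimum at $y$. Put

$$x_0=\varphi_1^{-1}(y)>x,\qquad z=y/\lambda,\qquad I(m)=J(m)-hm,\qquad G(m)=\lambda hm+\sigma(m).$$

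The function $G$ is convex. By (5) and (3),

$$I(m)\le G(m)-\gamma+I(\lambda m),\qquad I(m)\le J(y)-\gamma+e(m),\tag{6}$$

where $e(m)=p\delta^2(m-x_0)_+^2/\varphi_1(m)$ is nondecreasing. The second inequality comes from jumping to $\max(y,\varphi_1(m))$.

*Step 1: a bound at $z$.* The jump branch of (5) is strictly increasing in $m$. It therefore cannot equal $\gamma+J$ at a local minimum of $J$. So the betting branch

$$B(m)=hm+\sigma(m)+J(\lambda m)-\gamma\ \ge\ J(m)$$

equals $J$ at $y$ and also has a local minimum there. Up to a constant, $pm-B(m)=\lambda F(m)+V(\lambda m)\in\mathcal C$. Hence (3) gives $B(z)\le J(y)+h\varepsilon z$, that is,

$$G(z)=hy+\sigma(z)\le\gamma\le h\theta.\tag{7}$$

Since $G(1)=\lambda h>h\theta$ and $G'(1)\ge0$, we have $z<1$. Thus $\sigma(z)>0$ and $x_0<y<\theta$. By convexity, $(G-\gamma)_+$ is nonincreasing on $[0,z]$.

*Step 2: bounds on $\sigma(z)$.* Let $n\ge1$ be least with $\lambda^ny\le x_0$, and put $w=\lambda^{n-1}y\in(x_0,x_0/\lambda]$. Starting from $y$, bet $n$ times or $n-1$ times and then jump. By (6) and (7),

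$$\sigma(z)\le\sum_{t<n}\big(G(\lambda^ty)-\gamma\big),\qquad \sigma(z)\le\sum_{t<n-1}\big(G(\lambda^ty)-\gamma\big)+e(w).\tag{8}$$

In particular $G(w)>\gamma$. In the other direction,

$$0<v<z,\quad G(v)>\gamma\quad\Longrightarrow\quad\sigma(z)>h\delta v(1-x_0).\tag{9}$$

To see this, note that

$$\frac{m\sigma(m)}{1-m}=\lambda\int_0^\rho\frac{t}{1+t}\cdot\frac{m}{m+t}\,dt$$

increases with $m$. Therefore

$$\lambda h(z-v)<\sigma(v)-\sigma(z)\le\frac{\sigma(z)(z-v)}{v(1-z)}.$$

Now (9) follows from $\lambda(1-z)=\delta(1-x_0)$.

Going backwards through a jump multiplies a positive value of $\theta-m$ by at least $1/\delta$, and states are nonnegative. So $y$ is reached by a bet at some state $x'$, followed by $j\ge1$ consecutive jumps.

*Step 3: the case $j=1$.* Here $x'=x/\lambda<x_0/\lambda$. Optimality gives $I(x')=G(x')-\gamma+J(y)-\gamma$, so $G(x')-\gamma\le e(x')$ by (6).

Let $v$ be the largest point of $\{w,x'\}$ at which $G>\gamma$. Then $x_0<v\le x_0/\lambda$. The points $\lambda^ty$ with $t<n-1$ exceed $x'$, so the second bound in (8) gives $\sigma(z)\le ne(v)$. We have $v-x_0\le\varepsilon v$ and $v-x_0\le v(1-x_0)$, and also

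$$(n-1)(v-x_0)\le x_0(\lambda^{1-n}-1)<y-x_0\le\omega(1-x_0).$$

Consequently

$$ne(v)\le\frac{h\delta^2v\,n(v-x_0)}{\omega+\delta v}\le h\delta v(1-x_0)\,\frac{\delta(\omega+v)}{\omega+\delta v}\le h\delta v(1-x_0).$$

This contradicts (9).

*Step 4: the case $j\ge2$.* Put $\xi=\lambda x'$ and $d=y-x_0=(1-\delta)(\theta-x_0)$. Since $\theta-y=\delta(\theta-x_0)$, inequalities (7) and (9) give $\theta-x_0>w(1-x_0)>w(1-\theta)$. Hence $d>\varepsilon w$.

The states increase along the jumps, so $\varphi_1(\xi)<x_0$. This has three consequences:

- We have $x_0>\omega$, so $\varepsilon\omega<d<\delta\omega$ and $\lambda>1/2$.
- We have $\delta\xi<x_0-\omega=\delta x_0-d<\delta\lambda x_0$, so $x'<x_0$.
- We have $(1-\delta)(\theta-\xi)>d/\delta$.

Now omit the bet at $x'$ and make the same $j$ jumps with the same overshoots. After $i$ jumps the state is higher by $\delta^i\varepsilon x'$. The final state is at least $\delta^jx'$, so by (3) its $J$-value exceeds $J(y)$ by at most $h\varepsilon\delta^jx'$. Thus

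$$J(x')-J(\xi)\le h\varepsilon x'(1+\delta+\dots+\delta^j).$$

The left side equals $G(x')-\gamma+h\varepsilon x'$, because the bet was optimal. Also $\lambda(z-x')=y-\xi\ge(1-\delta^j)(\theta-\xi)$. Together these give

$$\frac{G(x')-\gamma}{z-x'}\le\frac{h\varepsilon\delta\xi}{(1-\delta)(\theta-\xi)}\le\frac{h\varepsilon\delta(x_0-\omega)}{d}.$$

Convexity of $G$ on $[x',z]$ and the first bound in (8) now yield

$$\sigma(z)\le n\varepsilon\,(z-w)\,h\delta(x_0-\omega)/d.$$

Here $n\varepsilon w\le\lambda(z-w)=y-\lambda w<\omega(1-x_0)$. Also $\lambda(z-w)<d+\varepsilon w<2d$, so $z-w<4d$. Finally $4\omega(x_0-\omega)\le x_0^2<w^2$. Therefore $\sigma(z)<h\delta w(1-x_0)$, which contradicts (9). ∎

We next study how to order the two strategies in (1).

**Lemma 7.** *Let $C$ be smooth, concave and nondecreasing on $[0,\theta]$, and let $0<\beta<1$. For each $s\in[0,\theta]$ there is a number $\eta(s)$, bounded uniformly in $s$ and $\beta$, with the following property. Suppose a bet at $m$ earns $C(m)-\eta(s)$, a balanced slot earns $0$, and the discount factor is $\beta$. Then betting is optimal on $[s,\theta]$ and the balanced strategy is optimal on $[0,s]$.*

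*Proof.* The *$s$-policy* bets exactly when $m\ge s$. Let $U_s^H$ be its value when a bet earns $H(m)$, and put

$$D_s^H(m)=H(m)+\beta U_s^H(\varphi_0m)-\beta U_s^H(\varphi_1m),$$

$$W_s=D_s^1,\qquad \eta(s)=D_s^C(s)/W_s(s),\qquad \Delta_s=D_s^{C-\eta(s)}.$$

By Bellman's equation, it suffices to prove $(m-s)\Delta_s(m)\ge0$, since $\Delta_s(s)=0$. Implied constants below do not depend on $s$, $s'$, $m$ or $n$.

*Step 1: $W_s\ge1-\beta$.* Start two orbits at $m$. Let $X$ bet first and $Y$ balance first, and let both follow the $s$-policy afterwards. We show by induction that $X$ has always made at least as many bets as $Y$. When the counts are equal, the word of $X$ arises from that of $Y$ by moving bets earlier. Since $\varphi_1\varphi_0-\varphi_0\varphi_1=\varepsilon\omega>0$, the state of $X$ is then at least that of $Y$. So $X$ bets if $Y$ does. Summation by parts gives the bound.

*Step 2: $\Delta_s(m)=O(|m-s|)$.* Put $H=C-\eta(s)$ and $U=U_s^H$. Because $\Delta_s(s)=0$, we have $U=H+\beta U\circ\varphi_0$ on $[s,\theta]$ and $U=\beta U\circ\varphi_1$ on $[0,s]$, endpoints included.

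Take an interval of length $l$ in $[\varphi_0s,\varphi_1s]$. Split it at $s$ if necessary, map the pieces forward, and repeat. The two branches have disjoint images inside $[\varphi_0s,\varphi_1s]$, so at most one piece splits at each step. After $n$ steps, the increment of $U$ over the interval is bounded in absolute value by

$$l\,\|C'\|_\infty/(1-\beta)+2(n+1)\beta^n\|U\|_\infty.$$

Letting $n\to\infty$ gives a Lipschitz bound. For $0<s<\theta$, the two equations for $U$ extend it to $[0,\theta]$ in finitely many steps. For $s=0$ or $s=\theta$ no splitting is needed. The claim follows.

*Step 3: reduction to monotonicity of $\eta$.* For any $H$, telescoping along the orbit $(m_t)$ of the $s'$-policy gives

$$U_{s'}^H(m)-U_s^H(m)=\operatorname{sgn}(s-s')\sum\beta^tD_s^H(m_t),$$

where the sum is over the times at which the two policies disagree. Taking $H=1$ shows that $U_s^1(m)$ is monotone in $s$. Comparing this case with $H=C-\eta(s)$, and using Steps 1 and 2, gives

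$$|U_{s'}^H(m)-U_s^H(m)|=O\big(|s'-s|\,|U_{s'}^1(m)-U_s^1(m)|\big).\tag{10}$$

Thus

$$\Delta_{s'}(m)-\Delta_s(m)=-\big(\eta(s')-\eta(s)\big)W_{s'}(m)+\text{error},$$

where the error is bounded by (10) at $\varphi_0m$ and $\varphi_1m$. Taking $m=s'$ shows that $\eta$ is Lipschitz. Over a partition of an interval of thresholds, the errors sum to $O(\text{mesh})$, because $U_s^1$ is bounded and monotone in $s$. So if $\eta$ is nondecreasing, then $\Delta_s(m)$ is nonincreasing in $s$. As it vanishes at $s=m$, it has the required sign.

*Step 4: $\eta'\ge0$ almost everywhere.* Let $s\in(0,\theta)$ be fixed by no finite composition of $\varphi_0$ and $\varphi_1$. This excludes countably many points. Start the orbits of Step 1 at $s$, and let $X_i,Y_i$ ($i\ge0$) be their states at successive bets. Then $X_0=s$ and $Y_0=\varphi_1s$.

The first $n$ actions of both orbits are locally constant in $s$. By Step 2 and (10), the remaining terms of $D^H_{s'}(s')$, with $H=C-\eta(s)$, change by $O(\beta^n|s'-s|)$. Also $W_{s'}(s')\to W_s(s)$ as $s'\to s$. Hence

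$$\eta'(s)W_s(s)=\sum_iu_iC'(X_i)-\sum_iu_i'C'(Y_i).$$

The weight of bet $i$ is $(\beta\lambda)^i(\beta\delta)^{j}$, where $j$ counts the balanced slots before it. So $u_i$ decreases, and $u_i\ge u_i'$ by Step 1. Since $C'\ge0$, it suffices to prove

$$\sum_{i\le n}C'(X_i)\ge\sum_{i\le n}C'(Y_i)\quad\text{for every }n.\tag{11}$$

Identify points of $(-\infty,\theta)$ that differ by a power of $\varphi_1$. The quotient is a circle, represented by $[s,\varphi_1s]$ with its ends glued. The map from one betting state to the next sends $m$ to the class of $\lambda m$. Since $\varphi_0\varphi_1s<\varphi_1\varphi_0s$, it embeds $[s,\varphi_1s]$ as a proper arc, preserving orientation.

Let $Q$ be the inverse on this arc, and let $Q$ send the rest of the circle to $s$. By induction, $Q^{-i}(s)$ is the arc from $Y_i$ forward to $X_i$. For almost every $z\in(s,\varphi_1s)$, therefore,

$$\mathbf 1[X_i<z]-\mathbf 1[Y_i<z]=\mathbf 1[Q^is=s]-\mathbf 1[Q^iz=s].$$

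The right side has a nonnegative sum over $i\le n$. Indeed, from its first visit to $s$, the $Q$-orbit of $z$ is a delayed copy of that of $s$. Integrating against $-C''(z)\,dz$ proves (11).

Finally, direct evaluation gives $\eta(0)\ge C(0)-\omega\|C'\|_\infty/\varepsilon$ and $\eta(\theta)=C(\theta)$. This is the uniform bound. ∎

**Definition 1.** The *mechanical schedule* of frequency $\nu\in[0,1]$ bets in slot $t$ exactly when $\lfloor(t+1)\nu\rfloor>\lfloor t\nu\rfloor$. For continuous $C$, let $M_C(\nu)$ be the long-run average of $C(m_t)\mathbf 1_{\rm bet}$ along it.

**Lemma 8.** *Let $C$ be continuous, concave and nondecreasing on $[0,\theta]$. Then $M_C$ is continuous and concave. Along any periodic schedule with betting frequency $\nu$, the average of $C(m_t)\mathbf 1_{\rm bet}$ is at most $M_C(\nu)$. For $C(m)=m$, the function $M_C$ has a corner at every rational in $(0,1)$.*

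*Proof.* Let $0<\nu<1$, and extend the mechanical schedule to negative times. Let $\tau$ be the fractional part of $t\nu$. The $i$th most recent bet took place $n_i=\lfloor(i-1+\tau)/\nu\rfloor+1$ slots ago, so

$$m_t=\theta-\theta\varepsilon\sum_{i\ge1}\lambda^{i-1}\delta^{\,n_i-i}.\tag{12}$$

This is nondecreasing in $\tau$. In particular $M_C(\nu)$ exists, by periodicity or equidistribution. Bets occur exactly when $\tau\ge1-\nu$. So, for some $s$, the schedule bets only at states $m\ge s$ and balances only at states $m\le s$.

For smooth $C$, apply Lemma 7, and let $\beta\to1$ along a sequence on which $\eta(s)\to\eta$. Any schedule with betting frequency $\nu'$ and average $M'$ then satisfies

$$M'-\eta\nu'\le M_C(\nu)-\eta\nu.$$

This gives the bound for periodic schedules. It also gives a supporting line of $M_C$ at each interior point, so $M_C$ is concave. Both conclusions extend to continuous $C$ by uniform approximation. Continuity at $\nu=0$ follows from $|M_C(\nu)|\le\nu\|C\|_\infty$. At $\nu=1$ it follows because the average state is at most $\omega(1-\nu)/\varepsilon$.

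The last claim is a calculation familiar from lattice gases [14]. At bets, $n_i$ takes the values $\lfloor i/\nu\rfloor$ and $\lceil i/\nu\rceil$, with mean $i/\nu$. Let $\ell$ interpolate $\delta^x$ linearly between integers. For $C(m)=m$, equation (12) gives

$$M_C(\nu)=\theta\nu-\theta\varepsilon\sum_{i\ge1}\lambda^{i-1}\,\nu\,\ell(i/\nu-i).$$

Each function $\nu\,\ell(i/\nu-i)$ is convex, with corners at $\nu=i/n$ for all integers $n>i$. ∎

### C. The structure of the optimal policy

Define

$$A(m)=\lambda F(m)-(\lambda-\theta)rm-\theta r.$$

This function is strictly concave, and $A(1)=0$. Using $h\theta=(\lambda-\theta)r$, one checks that both moves in (1) satisfy

$$\text{reward}+p\theta\,(m'-m)=\theta r+A(m)\mathbf 1_{\rm bet}.\tag{13}$$

Thus $A(m)$ is the net gain of one bet over the all-balanced schedule.

**Theorem 1.** *For every $\rho>0$, $\Theta/K\to g(\rho)$ in the large-system limit. That is, schedules of betting and balanced slots are asymptotically optimal among all policies.*

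*Proof.* By (2), it suffices to find $V$ and $\hat g\le g(\rho)$ as in Lemma 4.

Suppose $F'(1)>h$. Then $A'(1)=\lambda F'(1)-h\theta>0$, so $A\le0$ on $[0,1]$. Take $V(m)=p\theta m$ and $\hat g=\theta r$. The hypotheses follow from (13), since an overshoot costs $p$ per unit and adds only $p\theta$ per unit to $V$.

Suppose $F'(1)\le h$, and take $V$ and $\hat g$ from Lemma 5. An optimal trajectory from $0$ is bounded, because $J$ is eventually strictly increasing. A limit of its shifts is a bounded optimal trajectory indexed by $\mathbb Z$. By Lemma 6 it follows (1). Summing (5) along it shows that its average reward is $\hat g$. Hence $\hat g\le g(\rho)$. ∎

**Theorem 2.** *The equation*

$$\lambda\ln(1+\rho/\theta)=(1+\lambda-\theta)\ln(1+\rho)\tag{14}$$

*has a unique positive root $\rho_c$. In the large-system limit, $\Theta/\Theta_{\rm fix}$ tends to $1$ if $\rho\ge\rho_c$, and to a limit greater than $1$ if $\rho<\rho_c$.*

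*Proof.* The left side of (14) minus the right side equals $A(\theta)/\theta$. It vanishes at $\rho=0$, its derivative has the sign of $\lambda-\theta-\rho$, and it tends to $-\infty$. So $\rho_c$ is unique, and $A(\theta)>0$ exactly when $\rho<\rho_c$.

If $A(\theta)\le0$, then concavity and $A(1)=0$ give $A\le0$ on $[0,\theta]$. So $g=\theta r$ by (13).

If $A(\theta)>0$, alternate $n$ balanced slots with one bet. The bets occur in $[\theta(1-\delta^n),\theta]$, where $A>0$ for large $n$. So $g>\theta r$. Theorem 1 and Lemma 2 complete the proof. ∎

**Theorem 3.** *The equation*

$$\lambda\Big(\ln(1+\rho/\theta)-\frac{\rho}{\theta+\rho}\Big)=(\lambda-\theta)\ln(1+\rho)\tag{15}$$

*has a unique positive root $\rho_*$, and $\rho_*<\rho_c$. For $\rho_*<\rho<\rho_c$, the following hold in the limit model (1).*

1. *$M_A$ has a unique maximizer $\nu(\rho)$. The mechanical schedule of this frequency is optimal, and $g(\rho)=\theta r+M_A(\nu(\rho))$.*
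2. *Every schedule whose average reward converges to $g(\rho)$ has betting frequency $\nu(\rho)$.*
3. *The function $\nu$ is positive and continuous, and it tends to $0$ as $\rho\uparrow\rho_c$. Hence for uncountably many $\rho$ no periodic schedule is optimal.*
4. *Every rational in the interior of the range of $\nu$ is attained on an interval of positive length.*

*Proof.* The difference of the two sides of (15) is $A'(\theta)$. It vanishes at $\rho=0$ and tends to $+\infty$. Its derivative has the sign of

$$\lambda\rho(1+\rho)-(\lambda-\theta)(\theta+\rho)^2,$$

which changes once, from negative to positive. So $\rho_*$ is unique, and $A'(\theta)>0$ exactly when $\rho>\rho_*$. At $\rho_c$ we have $A(\theta)=A(1)=0$, which forces $A'(\theta)>0$. Thus $\rho_*<\rho_c$.

For $\rho>\rho_*$, the function $A(m)-A'(\theta)m$ is concave and nondecreasing on $[0,\theta]$. By Lemma 8, $M_A$ is concave with a corner at every rational in $(0,1)$. It is therefore strictly concave and has a unique maximizer.

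Take the first $T$ slots of any schedule, with betting frequency $\nu_T$, and repeat them periodically. By contraction, the average reward changes by $o(1)$ as $T\to\infty$. By (13) and Lemma 8, the average over these $T$ slots is at most $\theta r+M_A(\nu_T)+o(1)$. This proves parts 1 and 2.

The function $M_A$ is jointly continuous in $\rho$ and $\nu$, so its unique maximizer is continuous on $(\rho_*,\infty)$. By the proof of Theorem 2, the maximizer is $0$ at $\rho_c$ and positive below it. It thus takes uncountably many irrational values, which proves part 3.

For $\rho>\rho'$, the difference of the corresponding functions $A$ is

$$\lambda\int_{\rho'}^{\rho}\frac{m\,dt}{m+t}-\big((\lambda-\theta)m+\theta\big)\ln\frac{1+\rho}{1+\rho'}.$$

This is a difference of two concave nondecreasing functions of size $O(\rho-\rho')$. By Lemma 8, the one-sided derivatives $d_->d_+$ of $M_A$ at a fixed rational $\nu_0\in(0,1)$ are therefore continuous in $\rho$. If $\nu$ takes values on both sides of $\nu_0$, then $d_-+d_+$ changes sign, so it vanishes at some $\rho$. Near that point $d_+<0<d_-$, and $\nu(\rho)=\nu_0$. This proves part 4. ∎

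## IV. Finite Systems and Numerical Examples

Even a transmitter that knows all past states and splits its power arbitrarily earns at most $\lambda P$, because $\ln(1+x)\le x$. Constant width earns at most $\theta P$. The next theorem shows how fast a varying width closes this gap. It covers the case $K=N$ with $P\ge1$ fixed.

**Theorem 4.** *Let $P\ge1$, $N\ge K$ and $L=\ln(K/P)$. As $L\to\infty$,*

$$\frac{\Theta}{P}=\lambda_1-\frac{(\lambda_1-\omega)\ln(1/\lambda_1)}{L-\ln L+O(1)},$$

*where the implied constant depends only on $\lambda_0$ and $\lambda_1$. A cycle of one balanced slot and $\lceil(L-\ln L)/\ln(1/\lambda_1)\rceil$ bets attains this expansion.*

*Proof.* Put $\psi(u)=1-F(u)/\rho$. Standard bounds on the logarithm give

$$\frac{\rho}{2(u+\rho)}\le\psi(u)\le\frac{\rho}{2u}.$$

The *shortfall* of a slot is $\lambda$ minus its expected reward per unit power.

*Achievability.* Use channels $1,\dots,K$, then bet $n$ times, with $n$ as stated, and repeat. The first slot has shortfall at most $\delta+\rho$. The $i$th bet uses $Z\sim{\rm Bin}(K,\omega\lambda^{i-1})$ channels. Since $P\ge1$, its shortfall is at most

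$$E\,\psi(Z/K)\le E\frac{P}{Z+1}\le\frac{\rho}{\omega\lambda^{i-1}}.$$

These terms sum to at most $1/(\omega\varepsilon L)$. The average shortfall is thus at most $(\delta+O(1/L))/(n+1)$, as required.

*Converse.* Use the notation of Lemma 1, with $u=a+b$ and with $b/u=0$ when $u=0$. The conditional shortfall is at least

$$\lambda-(1-\psi(u))(\lambda-\delta b/u)\ \ge\ \delta b/u+\omega\psi(u).$$

Put $\zeta=\omega^2\rho L/2$ and $\Lambda=1+\ln(1+1/\zeta)=L-\ln L+O(1)$. For large $L$ we have $\zeta\ge\rho$ and $\delta L\le\Lambda$. By Jensen's inequality, the conditional expectation satisfies

$$E\ln\frac{m_{t+1}+\zeta}{\lambda(m_t+\zeta)}\le\ln\Big(1+\frac{b}{m_t+\zeta}\Big)+\frac{\zeta}{\omega(u+\zeta)}.$$

For $0\le x\le1/\zeta$ we have $\ln(1+x)\le\Lambda x/(1+x)$. So the first term is at most $\Lambda b/u$. The second is at most $\omega L\psi(u)$. The right side is therefore at most $\Lambda/\delta$ times the shortfall. Summing over $t$ and using $m_T\ge m_0=0$, the average shortfall is at least $\delta\ln(1/\lambda)/\Lambda$. ∎

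Table I gives the roots of (14) and (15) for three channels. By Theorem 4 and Lemma 2, the last column is the limit as $\rho\to0$ of the large-system gain $\Theta/\Theta_{\rm fix}$.

**Table I.** Critical SNRs and low-SNR gains (rounded).

| $\lambda_0$ | $\lambda_1$ | $\theta$ | $\rho_*$ | $\rho_c$ | $\lambda_1/\theta$ |
|---|---|---|---|---|---|
| 0.1 | 0.9 | 0.833 | 0.116 | 0.140 | 1.08 |
| 0.01 | 0.9 | 0.476 | 0.43 | 1.29 | 1.89 |
| 0.01 | 0.5 | 0.038 | 0.0029 | 3.90 | 13.25 |

The first row is the channel simulated in [1], where oscillation helps only at low SNR. In the last row good channels are rare. There the limiting gain is about thirteenfold, and the interval of Theorem 3 spans about 31 dB.

## V. Conclusion

For equal splitting with Shannon rates, betting and balanced slots suffice in the large-system limit. Constant width is optimal in that limit exactly when $\rho\ge\rho_c$, and a mechanical schedule is optimal for $\rho_*<\rho<\rho_c$. At low SNR, oscillation raises the throughput per unit power from at most $\theta$ towards $\lambda_1$, with a gap of inverse logarithmic order.

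Two questions remain open. For $\rho<\rho_*$ the function $A$ is not monotone on $[0,\theta]$, and we have not proved that a mechanical schedule stays optimal. When $N/K$ is bounded, Theorem 4 and the upper bound in Theorem 1 still hold, but channels recently seen bad may have to be reused, and we have not determined the critical SNR.
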